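# Piecewise-Stationary Semi-Bandits with Causally Related Rewards Are Easier with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits whose rewards pass through a linear structural equation model with a changing causal graph. We ask whether noise in the structural equations can reduce regret, and show that it reduces it polynomially. For a fixed number of arms, we determine the minimax regret up to logarithmic factors. Over $T$ rounds, $N$ graph segments cost $\sqrt{NT}$ in the error-free model. With arbitrarily weak noise, they cost $N^{5/8}T^{3/8}$ if the noise is Gaussian and $N^{3/4}T^{1/4}$ under every other regular noise law. With uniform noise they cost $N$. The bounds match at every noise level, so the minimax regret is discontinuous at zero noise and is not monotone in the noise level. Our policy isolates the noise, estimates the graph from it, and is optimistic about the time of the last change.

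## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly selects a few base arms and observes their rewards. Nourani-Koliji, Bilaj, Rezaei Balef and Maghsudi [1] let these rewards propagate through an error-free structural equation model (SEM), in which both the reward distributions and the causal graph change abruptly. Their policy detects graph changes from the residual of the SEM, and they leave noisy SEMs to future work. Bauschmann and Maghsudi [2] allow noise in a stationary nonlinear model and show that their regret bound survives it.

With $N$ stationary segments, the best general guarantees for bandits and semi-bandits are of order $\sqrt{NT}$ [3, 4, 5]. The obstacle is that a neglected arm may improve unseen [6]. It persists when rewards are deterministic [7, 8].

An SEM offers a way around this obstacle. Noise excites every node, including those the agent neglects. It is both the probe and the disturbance, so the information it carries does not vanish with its amplitude. This suggests our question: *can structural noise make a changing graph cheaper to track, and by how much?*

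Related effects are known. Random contexts can replace exploration [9], and side observations have been studied in switching and in noisy bandits [10, 11]. Passive data identify a static graph when the noise is non-Gaussian [12] or has equal variances [13]. In the Gaussian case, recovering edges of weight $w$ takes order $w^{-4}$ samples [14]. Passive estimation alone, however, gives regret $\sqrt{NT}$ at the parametric rate and $N^{1/4}T^{3/4}$ at the Gaussian rate. The improvement comes from combining it with the agent's own, more precise, experiments.

With $N_\Theta$ distribution segments, $N_W$ graph segments and noise level $\sigma$, we prove that the minimax regret is $\sqrt{N_\Theta T}$ plus the following term, up to logarithmic factors. The first row is the classical rate.

| Noise | Price of graph changes |
|---|---|
| None | $\sqrt{N_WT}$ |
| Gaussian | $N_W^{5/8}T^{3/8}+\min\{\sigma\sqrt{N_WT},\ N_W^{1/4}T^{3/4}\}$ |
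| Regular non-Gaussian, or Gaussian with a known causal order | $N_W^{3/4}T^{1/4}+\min\{\sigma,1\}\sqrt{N_WT}$ |
| Uniform | $N_W$ |

**Section 2** defines the model, **Section 3** presents the policy, **Section 4** states the bounds, and **Section 5** concludes. The proofs are in the supplementary material.

## 2 Problem Formulation

There are $K$ base arms. In round $t$ the agent chooses $x_t\in\{0,1\}^K$ with at most $m$ ones, where $1\le m\le K-2$. The instantaneous rewards $b_t\in[0,1]^K$ are independent across rounds and have means $\mu_t$. The graph $W_t$ belongs to the compact set $\mathcal W$ of adjacency matrices of directed acyclic graphs with weights in $[0,1]$. The agent observes
$$z_t=\operatorname{diag}(b_t)x_t\qquad\text{and}\qquad y_t=W_ty_t+z_t+\sigma e_t .$$
Setting $\sigma=0$ gives the model of [1].

The coordinates of all the $e_t$ are i.i.d., unobserved and independent of the rewards. Their law $\nu$ has mean zero, variance one and a finite exponential moment $\mathbb E\exp(a|e|)$ for some $a>0$. We call $\nu$ *regular* if its Kullback–Leibler divergence from its shift by $u$ is at most $Cu^2$ for all $u$. Gaussian, Laplace and logistic laws are regular.

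For $W\in\mathcal W$ put $P=(I-W)^{-1}$ and $\omega=P^\top\mathbf c$, where $\mathbf c\in\{0,1\}^K$ is given. The influence vector $\omega$ lies in $[0,B]^K$ with $B=2^K$. The payoff is
$$r_t=\mathbf c^\top y_t=\omega_t^\top z_t+\sigma\omega_t^\top e_t .$$
With $\psi_t(x)=\omega_t^\top\operatorname{diag}(\mu_t)x$, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_x\psi_t(x)-\psi_t(x_t)\Big).$$
We write $\Delta_{\min}$ for the smallest positive gap of any decision vector in any round.

The environment is fixed in advance. The law of $b_t$ has at most $N_\Theta\le T$ stationary segments, and $W_t$ has at most $N_W\le T$. Changes may have any size and spacing. The agent knows $T,N_\Theta,N_W,\sigma$ and $\nu$. We set $n=T/N_W$. The order is *known* if all the $W_t$ respect one given topological order.

Constants $c,C$ depend only on $K$ and $\nu$, and $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor. The symbol $\tilde O$ also hides powers of $\log T$. It hides no dependence on $\sigma$, except for the uniform-noise estimator below, where the logarithms are of $T/\min\{\sigma,1\}$.

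## 3 The Learning Algorithm

Let $\sigma>0$. The agent holds each decision vector for a *batch* of $4K$ rounds. A batch index $i$ on $z,r,\omega$ or $\mu$ refers to the first round of that batch.

### 3.1 Noise Extraction

Let $Z,Y\in\mathbb R^{K\times4K}$ hold the feedback of batch $i$. The orthogonal projection onto $\ker Z$ has trace at least $3K$, so one of its diagonal entries is at least $3/4$. Normalize the corresponding column to a unit vector $v$. Then $Zv=0$, and one entry of $v$ is at least $\sqrt3/2$. Define
$$\xi_i=Yv/\sigma .$$
If the graph is constant on the batch and $E$ is the batch's noise matrix, then $\xi_i=PEv$. Both the input and $\sigma$ have cancelled.

If $\nu$ is not Gaussian, let $q\ge3$ be the least order above two with a nonzero cumulant $\kappa$. We record
$$s_i=\sum_l v_l^q\ \ge\ (\sqrt3/2)^q-2^{-q}>0 .$$

### 3.2 Passive Graph Learning

Let $\Sigma_W=PP^\top$ and $Q_W=\sum_kp_k^{\otimes q}$, where the $p_k$ are the columns of $P$. Let $G(\Sigma)$ be the $q$-th moment tensor of $\mathcal N(0,\Sigma)$. For an interval $J$ of batches, let $\langle\cdot\rangle$ denote the average over $J$. We define an estimate $\hat W_J$ and an exponent $\alpha$ as follows.

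- **Any noise, $\alpha=4$.** Minimize $\|\langle\xi\xi^\top\rangle-\Sigma_W\|$ over $\mathcal W$.
- **Known order, $\alpha=2$.** Minimize the same quantity over the graphs that respect the order.
- **Non-Gaussian noise, $\alpha=2$.** Minimize $\|\langle\xi\xi^\top\rangle-\Sigma_W\|+\|\langle\xi^{\otimes q}\rangle-G(\Sigma_W)-\kappa\langle s\rangle Q_W\|$ over $\mathcal W$. This use of cumulants comes from independent component analysis [15].
- **Uniform noise, $\alpha=1$.** Take any $W\in\mathcal W$ with $\|y_t-Wy_t-z_t\|_\infty\le\sqrt3\sigma$ in every round of $J$, or $W=0$ if there is none.

Let $\hat\omega_J$ be the influence vector of $\hat W_J$.

### 3.3 The Penalized Optimism Algorithm

Put $\bar\sigma=\max\{\sigma,1/T\}$ and
$$V_J=\bar\sigma^2I+\sum_{j\in J}z_jz_j^\top,\qquad \hat\theta_J=V_J^{-1}\sum_{j\in J}z_jr_j .$$
Let $n_k(J)$ count the batches of $J$ that play arm $k$, and let $\hat\mu_k(J)$ average the corresponding first-round rewards, with value $0$ if there are none. For a sufficiently large $\Lambda=\tilde O(1)$ with $\Lambda\ge B\sqrt K$, define
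$$\mathcal C(J)=\big\{\theta:\ \|\theta-\hat\omega_J\|\le\Lambda|J|^{-1/\alpha},\ \ \|\theta-\hat\theta_J\|_{V_J}\le\Lambda\bar\sigma\big\},$$
$$\mathcal D(J)=\big\{U:\ \sqrt{n_k(J)}\,|U_k-\hat\mu_k(J)|\le\Lambda\ \text{ for all }k\big\}.$$

At batch $i$, a pair $(\theta,H)\in[0,B]^K\times\{1,\dots,i\}$ is *admissible* if $\theta\in\mathcal C([i-h,i-1])$ for all $1\le h<H$. It represents the hypothesis that the influence vector is $\theta$ and has age $H$. Admissible pairs $(U,H')$ with $U\in[0,1]^K$ are defined in the same way from $\mathcal D$.

**Algorithm 1: Penalized Optimism**

1. Given $\varepsilon\in(0,1]$, set $\lambda=(4K\Lambda)^\alpha\varepsilon^{1-\alpha}$ and $\lambda'=\sqrt{T/N_\Theta}$.
2. At batch $i$, choose a decision vector $x_i$ and admissible pairs $(\theta_i,H_i)$, $(U_i,H_i')$ that maximize
$$\theta^\top\operatorname{diag}(U)x-\frac{\lambda}{H}-\frac{\lambda'}{H'} .$$
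3. Play $x_i$ throughout the batch, update the statistics, and return to step 2.

A hypothesis with a recent change has little data to fit, but it pays a large penalty. This trade-off replaces forced exploration and restarts. Intersecting confidence sets over windows follows Lepski's method and its bandit use in [16]. Exploration at several scales also underlies [3, 5].

## 4 Theoretical Analysis

We first quantify how well the noise determines the graph. The lemma is a quantitative form of the identifiability results in [12, 13], and it needs no lower bound on the edge weights.

**Lemma 1.** *For $W,W'\in\mathcal W$, put $d_2=\|\Sigma_W-\Sigma_{W'}\|$ and $d_q=\|Q_W-Q_{W'}\|$. Then:*

1. *$\|P-P'\|\le C\sqrt{d_2}$.*
2. *$\|P-P'\|\le Cd_2$ if the graphs share a topological order.*
3. *$\|P-P'\|\le C(d_2+d_q)$ for fixed $q\ge3$.*

**Lemma 2.** *With probability $1-O(1/T)$, we have $\omega\in\mathcal C(J)$ for every interval $J$ on which the graph is constant, and $\mu\in\mathcal D(J)$ for every interval $J$ on which the reward law is constant.*

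**Theorem 1.** *For $\sigma>0$ and each case of Section 3.2, Algorithm 1 satisfies*
$$\mathcal R(T)=\tilde O\big(\sqrt{N_\Theta T}+N_W\varepsilon^{1-\alpha}+F\big),$$
*where $F$ may be any of the following:*

*(a) $\varepsilon T$;*

*(b) $\varepsilon^{\alpha+1}T+\sigma^2\varepsilon^{\alpha-1}T+\sigma\sqrt{N_WT}$;*

*(c) $0$, provided that $\varepsilon\le\Delta_{\min}/2$.*

For the converse, define
$$f_\alpha=\min\big\{n^{1-1/\alpha},\ \ n^{(1-1/\alpha)/2}+\sigma\sqrt n\big\}.$$

**Theorem 2.** *Let $\mathbf c$ be the all-ones vector. Every policy has regret at least $c(\sqrt{N_\Theta T}+N_Wf)$ on some environment, where:*

- *$f=f_4$ for Gaussian noise;*
- *$f=f_2$ for regular noise, even with a known order;*
- *$f=1$ for any noise;*
- *$f=\sqrt n$ for $\sigma=0$.*

*In the last case, the bound $c\sqrt{N_WT}$ holds with constant rewards and $\Delta_{\min}\ge1/8$ whenever $N_W\ge3$.*

**Remark 1.** The bound of [1] charges $N_WK\Delta_{\max}$ for graph changes. By the last case of Theorem 2, such a term cannot hold in the error-free model without an assumption that makes the changes visible. Noise supplies this visibility. For every $\sigma>0$, Theorem 1(c) gives a graph term $\tilde O(N_W)$ when the gaps are constant.

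Tuning $\varepsilon$ makes the two theorems meet.

**Corollary 1.** *The rates in the table of Section 1 are attainable for every $\mathbf c$. For the all-ones vector $\mathbf c$, they are minimax optimal up to logarithmic factors.*

The exponents have a simple explanation. Suppose that $\sigma$ is tiny and that the agent probes every $\sqrt n$ rounds. Between probes, the noise exposes every change larger than $w=n^{-1/(2\alpha)}$. Only arms within $w$ of the optimum need probing, so a segment costs $w\sqrt n$. Gaussian noise has $\alpha=4$ because reversing an edge of weight $w$ changes the covariance only by $w^2$.

For example, take $N_\Theta=1$ and $\sigma=1/T$. The stationary rate $\tilde O(\sqrt T)$ survives $T^{1/5}$ graph changes under Gaussian noise, $T^{1/3}$ under Laplace noise and $T^{1/2}$ under uniform noise. At $\sigma=0$ it survives only polylogarithmically many.

## 5 Conclusion

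Weak structural noise lowers the minimax price of a changing causal graph, and the shape of the noise determines the exponent. Among regular laws, the Gaussian helps strictly less than all the others.

We assumed a common known noise law and exact observation of $y_t$. We did not optimize the dependence of the regret or the running time on $K$. Attaining these rates without knowing $N_W$ and $N_\Theta$ remains open.

## Supplementary Material

### A. Proof of Lemma 1

Order the nodes so that $P$ is lower triangular with unit diagonal, and let $S=\{1,\dots,j\}$. Since $P[S,S^c]=0$, we have $\det\Sigma_W[S,S]=1$.

The matrix $P'$ is triangular with unit diagonal in some other order. Hence $P'[S,S]$ has determinant one and a bounded inverse. With $X=P'[S,S]^{-1}P'[S,S^c]$,
$$\det\Sigma_{W'}[S,S]=\det(I+XX^\top)\ge1+\|X\|^2 .$$
The determinant is Lipschitz on bounded sets, so $\|P'[S,S^c]\|^2\le Cd_2$ for every $j$. Thus $P'=L+R$, where $L$ is lower triangular with unit diagonal and $\|R\|\le C\sqrt{d_2}$. If the graphs share an order, we use that order and get $R=0$.

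The matrix $\Phi=P^{-1}L$ is lower triangular with unit diagonal, and $\Phi\Phi^\top=I+O(d_2+\|R\|)$. Multiplying by the bounded matrix $\Phi^{-\top}$ gives
$$\Phi-\Phi^{-\top}=O(d_2+\|R\|).$$
Since $\Phi^{-\top}$ is upper triangular, $\Phi-I=O(d_2+\|R\|)$. As $d_2$ is bounded, parts 1 and 2 follow.

For part 3, write $M=P^{-1}P'=I+A$. Part 1 gives $\|A\|^2\le Cd_2$. Apply $P^{-1}$ to every mode of $Q_{W'}-Q_W$ and read off the entry $(i,\dots,i,j)$:
$$\Big|\sum_kM_{ik}^{q-1}M_{jk}-\mathbf 1\{i=j\}\Big|\le Cd_q .$$
Because $q-1\ge2$, the terms with $k\ne i$ are $O(\|A\|^2)$. The expression inside the absolute value is therefore $A_{ji}+O(\|A\|^2)$ for $i\ne j$, and $qA_{ii}+O(\|A\|^2)$ for $i=j$. Hence $\|A\|\le C(d_q+d_2)$. ∎

### B. Proof of Lemma 2

A noise coordinate exceeds $C\log T$ in absolute value with probability at most $T^{-20}$. In the concentration bounds below, we set a summand to zero when one of its noise coordinates does so. With probability $1-O(1/T)$, no summand is affected. By Cauchy–Schwarz, each conditional mean moves by $O(T^{-10})$.

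**Moment estimators.** The action is fixed within a batch, so $E$ is independent of $Z$ and of the past. Conditionally on these, $Ev$ has independent coordinates with mean zero and variance one. In the non-Gaussian case, their cumulants of orders $3,\dots,q-1$ vanish and their $q$-th cumulant is $\kappa s_i$. By the moment–cumulant formula, the conditional means of $\xi_i\xi_i^\top$ and $\xi_i^{\otimes q}$ are
$$\Sigma_W\qquad\text{and}\qquad G(\Sigma_W)+\kappa s_iQ_W .$$

Azuma's inequality and a union bound over intervals show that the objective at the true $W$ is $\tilde O(|J|^{-1/2})$. The same then holds at the minimizer. The triangle inequality gives $d_2=\tilde O(|J|^{-1/2})$ between these two graphs. In the non-Gaussian case it also gives $d_q=\tilde O(|J|^{-1/2})$, because $G$ is Lipschitz on bounded sets and $|\kappa|\langle s\rangle\ge c$. Lemma 1 now yields $\|\hat\omega_J-\omega\|=\tilde O(|J|^{-1/\alpha})$.

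**Uniform noise.** Let $D=[-\sqrt3,\sqrt3]^K$. The residual of a candidate $W'$, divided by $\sigma$, is $Me_t+u_t$. Here $M=(I-W')P=I+A$ has determinant one, and $u_t=Az_t/\sigma$ is independent of $e_t$. We claim that
$$\Pr(Me+u\notin D)\ge c\|A\|\qquad\text{for all }u. \tag{1}$$
By Anderson's inequality [18], the overlap of two origin-symmetric convex bodies cannot grow when one is translated. We may therefore take $u=0$.

Suppose first that $\|A\|$ is below a small constant. Put $\zeta_i=A_{ii}+\sum_{j\ne i}A_{ij}e_j/\sqrt3$. Conditioning on the other coordinates gives
$$\Pr\big((Me)_i>\sqrt3\big)=\frac{\mathbb E\zeta_i^+}{2(1+A_{ii})}.$$
Moreover, $2\sum_i\mathbb E\zeta_i^+=\sum_i\mathbb E|\zeta_i|+\operatorname{tr}A$. The first term on the right is a norm of $A$. The second is $O(\|A\|^2)$ because $\det M=1$. Averaging over $i$ proves (1) in this case.

The remaining matrices $M$ lie in a compact set that excludes $I$, and the probability is continuous in $M$. If it vanished, equality of volumes would give $MD=D$, so $Me$ would have the law of $e$. Then $MM^\top=I$ and $\Sigma_W=\Sigma_{W'}$, which forces $M=I$ by Lemma 1. This proves (1).

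Take a net of $\mathcal W$ with mesh $\min\{\sigma,1\}/T$. Since $\|y_t\|\le C(1+\sigma)$, the net point nearest to $\hat W_J$ has all its scaled residuals in $(1+C/T)D$. For a fixed net point, (1) and the bounded density of $Me$ show that this has probability at most
$$(1-c\|A\|+C/T)^{|J|}\le Ce^{-c|J|\|A\|}.$$
A union bound over the net and the intervals gives $\|\hat\omega_J-\omega\|=\tilde O(1/|J|)$.

**Payoff regression.** Put $\eta_j=\omega^\top e_j$. Then
$$\|\hat\theta_J-\omega\|_{V_J}\le\sigma\Big\|\sum_{j\in J}z_j\eta_j\Big\|_{V_J^{-1}}+\bar\sigma\|\omega\| .$$
We use [17, Theorem 1]. For predictable $z_j$ and conditionally $R$-sub-Gaussian $\eta_j$, it bounds the squared self-normalized norm above by
$$R^2\log\frac{\det V_J}{p^2\det(\bar\sigma^2I)}$$
with probability $1-p$. After truncation and centring, $R=O(\log T)$. The centring terms $\beta_j$ add at most $(\sum_j\beta_j^2)^{1/2}=O(1)$ to the norm. Finally,
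$$\det V_J/\det(\bar\sigma^2I)\le(1+T^3)^K. \tag{2}$$
Taking $p=T^{-3}$ gives $\|\hat\theta_J-\omega\|_{V_J}=\tilde O(\bar\sigma)$ for all the intervals at once.

**Reward means.** The claim for $\mathcal D$ is the Hoeffding–Azuma inequality, with a union bound over arms, starting batches and sample counts. ∎

### C. Proof of Theorem 1

Split the batches into at most $2N_W$ *runs*. A batch with a graph change inside it is a run by itself. The other batches form maximal intervals with a constant graph. Let $\tau_i$ be the position of batch $i$ in its run, and define $\tau_i'$ in the same way from the reward laws. Then
$$\sum_i1/\tau_i=\tilde O(N_W),\qquad\sum_i1/\tau_i'=\tilde O(N_\Theta). \tag{3}$$
Let $g_i$ be the gap of $x_i$ in the first round of batch $i$. We have
$$\mathcal R(T)\le4K\,\mathbb E\sum_ig_i+C(N_W+N_\Theta).$$

We work on the event of Lemma 2, whose complement costs $O(1)$. On it, $(\omega_i,\tau_i)$ and $(\mu_i,\tau_i')$ are admissible. Comparing them, together with an optimal action, to the maximizer gives
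$$g_i\le\frac{\lambda}{\tau_i}+\Big(\bar\delta_i-\frac\lambda{H_i}\Big)+D_i, \tag{4}$$
where
$$\bar\delta_i=(\theta_i-\omega_i)^\top\operatorname{diag}(\mu_i)x_i,\qquad \delta_i'=\theta_i^\top\operatorname{diag}(U_i-\mu_i)x_i,$$
$$D_i=\frac{\lambda'}{\tau_i'}+\Big(\delta_i'-\frac{\lambda'}{H_i'}\Big)^+ .$$
The quantity $\bar\delta_i$ is the conditional mean of $\delta_i=(\theta_i-\omega_i)^\top z_i$ given the past.

**Step 1: large errors.** Let $h=\min\{H_i,\tau_i\}$. If $h\ge2$, both $\theta_i$ and $\omega_i$ belong to $\mathcal C([i-h+1,i-1])$, so
$$\|\theta_i-\omega_i\|\le4\Lambda h^{-1/\alpha}.$$
This also holds for $h=1$, because $\Lambda\ge B\sqrt K$. If $\delta_i>\varepsilon$, then $\delta_i\le\delta_i^\alpha\varepsilon^{1-\alpha}\le\lambda/h$. Hence
$$\delta_i>\varepsilon\quad\Longrightarrow\quad\delta_i-\lambda/H_i\le\lambda/\tau_i. \tag{5}$$
The same implication holds for $\bar\delta_i$.

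**Step 2: small errors.** For $\rho>0$, let $S_\rho$ be the set of batches with $\rho<\delta_i\le2\rho$ and $\delta_i>\lambda/H_i$. Each of them has $H_i\ge\lceil\lambda/(2\rho)\rceil$. Cut every run into pieces of this length, allowing a shorter last piece. There are at most $2N_W+2\rho T/\lambda$ pieces.

Take $i\in S_\rho$, and let $J$ consist of the earlier batches of its piece. Then $|J|<\min\{H_i,\tau_i\}$, so $\|\theta_i-\omega_i\|_{V_J}\le2\Lambda\bar\sigma$. This bound also holds if $J$ is empty. By Cauchy–Schwarz,
$$\|z_i\|_{V_J^{-1}}\ge\frac{\rho}{2\Lambda\bar\sigma}.$$
Appending batch $i$ thus multiplies $\det V_J$ by at least $1+\rho^2/(2\Lambda\bar\sigma)^2$. By (2), a piece contains $\tilde O(1+\bar\sigma^2/\rho^2)$ members of $S_\rho$.

We also have $|S_\rho|\le T$ and $\min\{\rho T,N_W\bar\sigma^2/\rho\}\le\bar\sigma\sqrt{N_WT}$. Therefore
$$\rho|S_\rho|=\tilde O\Big(N_W\rho+\bar\sigma\sqrt{N_WT}+\frac{(\rho^2+\bar\sigma^2)T}{\lambda}\Big). \tag{6}$$

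**Step 3: reward means.** Repeat Step 2 with $\delta_i',H_i',\lambda'$ and the runs of the reward law. If a counted batch has $\delta_i'>\rho$, then some played arm has $|U_{k,i}-\mu_{k,i}|>\rho/(KB)$. For that arm, $n_k(J)\le(2\Lambda KB/\rho)^2$, and batch $i$ increases this count. A piece therefore contains $\tilde O(1+\rho^{-2})$ counted batches.

So (6) holds with $(N_W,\bar\sigma,\lambda)$ replaced by $(N_\Theta,1,\lambda')$. Errors below $1/T$ contribute $O(1)$ in total, and $\delta_i'\le KB$. Summing over dyadic $\rho$ and using (3) gives
$$\sum_iD_i=\tilde O(\sqrt{N_\Theta T}). \tag{7}$$

**Step 4: the three bounds.** By (4) and (5),
$$g_i\le\varepsilon+2\lambda/\tau_i+D_i .$$
Summing with (3) and (7) proves (a). If $\varepsilon\le\Delta_{\min}/2$, then $g_i=0$ or $\varepsilon\le g_i/2$. In both cases $g_i\le4\lambda/\tau_i+2D_i$, which proves (c).

For (b), replace $\bar\delta_i$ by $\delta_i$ in (4). The sum of the differences has mean zero and size $O(T)$, so its expectation on the event of Lemma 2 is $O(1)$. Use (5) for the batches with $\delta_i>\varepsilon$. For the others, sum (6) over $\rho=\varepsilon/2,\varepsilon/4,\dots$, stopping below $1/T$. Since $\lambda\ge\varepsilon^{1-\alpha}\ge1$, this gives (b) with $\bar\sigma$ in place of $\sigma$. Replacing $\bar\sigma$ by $\sigma$ costs $\tilde O(1)$. ∎

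### D. Proof of Theorem 2

We bound each term by a separate random environment and take the largest.

**Two graphs.** Fix $w\in(0,1]$ and use the constant rewards
$$b_1=\tfrac14,\qquad b_2=0,\qquad b_3=\tfrac14+\tfrac w8 .$$
Give $m-1$ further arms reward $1$ and all other arms reward $0$. Let $W^1$ have the single edge $1\to2$ of weight $w$. For the bound $f_4$, let $W^0$ have the single edge $2\to1$ of weight $w$. In all other cases let $W^0=0$.

Arm 1 is worth $1/4$ under $W^0$ and $(1+w)/4$ under $W^1$. The other arms have the same value under both graphs. Thus playing arm 1 under $W^0$, or omitting it under $W^1$, costs at least $w/8$.

For $\sigma>0$, we claim that the laws of one round of feedback satisfy
$$\mathrm{KL}(W^0\,\|\,W^1)\le C\big(w^\alpha+w^2\sigma^{-2}\,\mathbf 1\{\text{arm 1 is played}\}\big), \tag{8}$$
with $\alpha=2$ for regular noise and $\alpha=4$ for the Gaussian pair.

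When $W^0=0$, the graphs differ by a shift $wy_1$ in the conditional law of $y_2$. Regularity bounds the divergence by $Cw^2\mathbb Ey_1^2/\sigma^2=Cw^2(1+z_1^2/\sigma^2)$. Both graphs respect any given order, after relabelling the nodes.

For the Gaussian pair, generate the data from $W^0$. The first two residuals under $W^1$, divided by $\sigma$, are
$$e_1+we_2\qquad\text{and}\qquad(1-w^2)e_2-we_1-wz_1/\sigma .$$
Both Jacobians equal one. The divergence is therefore half the increase in the expected squared residual, namely $(w^4+w^2z_1^2/\sigma^2)/2$. This proves (8).

**Monitoring.** This step adapts the hidden-change argument of [6, 7]. If $N_W\le2$, the term to be proved is $O(\sqrt T)$ and is covered by the last step. So assume $N_W\ge3$.

Let $\ell=\lfloor\sqrt n\rfloor$, and take $\lfloor N_W/3\rfloor$ blocks, each made of $\ell$ windows of $\ell$ rounds. Independently in each block, with probability $1/2$, one uniformly chosen window uses $W^1$. All other rounds use $W^0$. This creates at most $N_W$ segments. Set $w=c\ell^{-1/\alpha}$ with $c$ small.

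Condition on the history before a block. Let $p_j$ be the probability that arm 1 is played in window $j$ when the whole block uses $W^0$. To decide this event, it suffices to run the agent until its first attempt to play arm 1 in that window. By (8), the chain rule and Pinsker's inequality, placing $W^1$ in window $j$ moves the law of this stopped run by at most $1/2$ in total variation. The agent then omits arm 1 throughout the window with probability at least $1/2-p_j$.

The expected regret in the block is thus at least
$$\frac w8\sum_{j=1}^\ell\Big[\frac{p_j}2+\frac1{2\ell}\cdot\ell\Big(\frac12-p_j\Big)\Big]=\frac{w\ell}{32}.$$
Summing over blocks gives $cN_Wn^{(1-1/\alpha)/2}$.

If $\sigma=0$, the two stopped runs are identical for every $w$. Taking $w=1$ gives $cN_W\sqrt n$, and all gaps are multiples of $1/8$.

**Estimation.** Take $N_W$ blocks of $\lfloor n\rfloor$ rounds. Each uses $W^0$ or $W^1$ according to an independent fair coin, and the last graph persists to the end. Set
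$$w=c\min\{n^{-1/\alpha},\ \sigma n^{-1/2}\}.$$
By (8), the two laws of a block are within $1/2$ in total variation. In each round the agent therefore mishandles arm 1 with probability at least $1/4$. This gives regret at least $cN_W\min\{n^{1-1/\alpha},\sigma\sqrt n\}$. Together with the monitoring bound, it gives $cN_Wf_\alpha$.

For arbitrary noise, take $w=1$. In the first round of each block the agent errs with probability $1/2$, which gives $cN_W$.

**Distribution changes.** Keep $W=0$ and set $b_3=1/2$. On each of $N_\Theta$ blocks of $\lfloor T/N_\Theta\rfloor$ rounds, let $b_1$ be Bernoulli with mean $1/2\pm w$. The signs are independent and fair, and $w=c\sqrt{N_\Theta/T}$. The divergence per round is $O(w^2)$, so the same two-point argument gives $c\sqrt{N_\Theta T}$. ∎

### E. Proof of Corollary 1

For $\alpha=1$, use Theorem 1(a) with $\varepsilon=1/T$. For $\alpha\in\{2,4\}$, choose $\varepsilon=f_\alpha^{-1/(\alpha-1)}$, so that $N_W\varepsilon^{1-\alpha}=N_Wf_\alpha$.

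If $f_\alpha=n^{1-1/\alpha}$, then $\varepsilon T=N_Wf_\alpha$ and (a) applies. Otherwise $\varepsilon^{2\alpha}n\le1$ and $\sigma\sqrt n\le f_\alpha$. Divided by $N_W$, the three terms of (b) are
$$f_\alpha\varepsilon^{2\alpha}n,\qquad\sigma^2n/f_\alpha,\qquad\sigma\sqrt n,$$
and each is at most $f_\alpha$. Up to a factor of two, $N_Wf_4$ and $N_Wf_2$ are the two middle rows of the table.

For $\sigma=0$, treat the decision vectors as the arms of a bandit with bounded payoffs. The policy of [3] has regret $\tilde O(\sqrt{AST})$ with $A$ arms and $S$ segments. Here $A\le2^K$ and $S\le N_\Theta+N_W$.

Theorem 2 supplies all the matching lower bounds. ∎
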